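\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}

\title{Locating the Bias Barrier:\\ Policy Optimization with a Concave Utility\\ Costs as Much as a Two-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

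\begin{document}
\maketitle

\begin{abstract}
Many reinforcement learning problems ask for a policy that maximizes a concave utility of several returns, or of the whole distribution of outcomes. The nonlinearity biases plug-in estimates. Ganesh and Aggarwal showed that, for a smooth utility of a fixed number of returns, this bias can be removed and $\tO(\epsilon^{-2})$ samples suffice.

We determine the cost of nonlinearity for \emph{every} Lipschitz concave utility. Under smoothness and expressivity conditions on the policy class, the minimax sample complexity of policy optimization equals that of a two-armed bandit with the same utility. The equality holds up to logarithmic factors in sample size and accuracy, with constants that depend on neither the utility nor the size of the state space. The reduction treats the two-arm solver as a black box, returns a single parameterized policy, and has a polynomial-time implementation.

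It yields several tight rates, which show that the bias barrier can be information-theoretic. With $M$ objectives and $q\ge2$ bounded derivatives, the rate is $\tT(\epsilon^{-2}+M\epsilon^{-2/q})$. For $\alpha$-fairness with $0<\alpha<1$ and no lower bound on the returns, it is $\tT(\epsilon^{-\max\{2,1/(1-\alpha)\}})$. For quadratic-entropy exploration with $q$-smooth densities in dimension $D$, it is $\tT(\epsilon^{-\max\{2,1+D/(4q)\}})$. Shannon entropy over $S$ states can be maximized to fixed accuracy with $o(S)$ samples.
\end{abstract}

\section{Introduction}

In standard reinforcement learning (RL), the objective is linear in the distribution $\lambda^\pi$ of outcomes that a policy generates. Fair allocation, imitation and exploration lead instead to a concave utility $U(\lambda^\pi)$. In multi-objective RL, $U(\lambda^\pi)=f(\mathbf J^\pi)$ for a vector $\mathbf J^\pi\in\R^M$ of returns. A standard example is $\alpha$-fairness, which for $0<\alpha<1$ is a positive multiple of $\sum_m(J_m^\pi)^{1-\alpha}$.

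An unbiased estimate of $\mathbf J^\pi$ does not give an unbiased estimate of $\nabla f(\mathbf J^\pi)$. For this reason the first policy-gradient guarantee was $\tO(\epsilon^{-4})$ \cite{bai}. Ganesh and Aggarwal \cite{ga} called this the \emph{bias barrier}. They obtained $\tO(\epsilon^{-2})$ in two ways: by multi-level Monte Carlo when $\nabla f$ is Lipschitz, and by a Taylor cancellation when $\nabla^2f$ is Lipschitz.

Both remedies depend on the form of the utility. The bounds grow polynomially with $M$. They require smoothness at zero return, where $\alpha$-fairness is singular, and they do not cover utilities of a distribution on a continuous space. In these cases one would like to know whether a better estimator restores the rate $\epsilon^{-2}$, or whether no algorithm can. This leads to the following question.
\[
\fbox{\begin{minipage}{0.88\linewidth}\centering
Given an arbitrary concave utility, how many samples does policy optimization need?
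\end{minipage}}
\]
We show that the answer is fixed by the smallest instance of the problem. Let $n_U(\epsilon)$ be the number of samples needed to find an $\epsilon$-optimal mixture of \emph{two} unknown distributions. Let $\cN_U(\epsilon)$ be the minimax number of transitions needed for policy optimization. For every $L$-Lipschitz concave $U$,
\begin{equation}\label{eq:main}
n_U(\epsilon)\ \le\ \cN_U(\epsilon)\ \le\ C\ell^3\,n_U\!\Big(\frac{\epsilon}{C\ell}\Big),
\qquad \ell=\log\frac{2L}{\epsilon}.
\end{equation}
Here $C$ depends only on the discount factor, the parameter dimension, and the smoothness and expressivity constants of the policy class.

\paragraph{Technical overview and novelty.}
The upper bound has to overcome three obstacles.

First, a safe policy update improves the utility by about $\epsilon^2$, which a solver of accuracy $\epsilon$ cannot detect. We apply the solver to the \emph{linearization} of $\theta\mapsto\lambda^{\pi_\theta}$. On a ball of inverse-logarithmic radius, the linearization consists of valid probability distributions, and it contains an improvement of order $\epsilon/\ell$. Concavity turns this improvement into a guarantee for a short step.

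Second, the solver is reliable only on i.i.d.\ data, and we cannot afford new data at each step. We collect trajectories with a slightly larger discount factor. This bounds the likelihood ratios over an infinite horizon, so that one batch supplies exact samples for all nearby queries.

Third, the solver reports no values, gradients or comparisons. It only provides an approximate line search, and estimating values can be much harder than this (Proposition~\ref{prop:sep}). Using Helly's theorem, we show that $\zeta$-accurate line searches determine a $\lceil\log_2(d+1)\rceil\zeta$-optimal point of any concave function of $d$ variables. A randomized ellipsoid method gives a polynomial-time version.

\subsection{Main Contributions}
\begin{itemize}
\item \textbf{A reduction for all concave utilities.} Any two-arm solver can be converted into a policy optimizer. The optimizer collects data from polylogarithmically many policies, and its last iterate is near-optimal with high probability (Theorem~\ref{thm:red}).
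\item \textbf{A minimax characterization.} The bounds \eqref{eq:main} hold for each utility separately (Theorem~\ref{thm:char}).
\item \textbf{Tight rates.} We identify when the rate $\epsilon^{-2}$ is attainable for smooth scalarizations, for $\alpha$-fairness and for continuous-state exploration, and we find the rate when it is not (Theorem~\ref{thm:rates}).
\end{itemize}

\subsection{Related Works}

\paragraph{Concave multi-objective reinforcement learning.}
The closest works are \cite{bai,ga}, whose sampling model and type of policy assumptions we adopt. Section~\ref{sec:ass} compares the assumptions. Recent minimax results for many linear preferences or rewards \cite{wang,chen} ask for one policy per reward, which is a different problem.

\paragraph{Reinforcement learning with general utilities.}
This line of work includes \cite{hazan,zhang20}. For smooth utilities, the rate $\tO(\epsilon^{-2})$ is known on finite spaces when the parameterization is locally invertible \cite{zhang21}. It is also known for smooth separable utilities in linear MDPs, where \cite{lin} handles exploration as well. Barakat et al.\ \cite{barakat} treat large spaces using a realizable model of the occupancy measure. These methods estimate that measure and substitute it into $\nabla U$. Our method does not estimate it, and can succeed with too few samples to do so.

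\paragraph{Estimation of nonlinear functionals.}
The estimators used in our examples are known \cite{bickel,kl,jiao,wu}. The lower bounds adapt the constructions of Ingster \cite{ingster} and of Nemirovski \cite{nem} (see also \cite{kz}) to concave objectives and to the choice between two arms. Our reduction is what transfers these rates to policy optimization.

\paragraph{Optimization and sample reuse.}
A short step toward the maximizer of a partially linearized objective appears in \cite{kakade,vlad}. Reusing trajectories across a policy class goes back to \cite{kearns}, and other ways of bounding importance weights appear in \cite{zhang21,pacz}. Ellipsoid methods with comparison oracles were studied for smooth functions in \cite{karabag}. Our nonsmooth line-search version uses shallow cuts \cite{gls}, a randomly perturbed query point as in \cite{lsv}, and sign averaging as in \cite{plan}.

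\section{Problem Setting}

Consider a Markov decision process (MDP) with measurable state and action spaces, a fixed initial distribution and discount factor $\gamma\in(0,1)$. Write $h=1/(1-\gamma)$. After taking action $a_t$ in state $s_t$, the learner observes the next state and an \emph{outcome} $z_t\in\cZ$. The outcome may be a random reward vector, or the next state itself. The learner can restart from the initial distribution, and we count transitions.

For every $(s,a)$, the conditional law of the outcome belongs to a known class $\cC$ that is closed under mixtures. One may take $\cC$ to be all distributions. The discounted outcome law of a policy is
\[
\lambda^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_\pi(z_t)\in\cC .
\]
For policies $\pi_\theta$ with $\theta\in\Theta\subseteq\R^d$, put $\lambda_\theta=\lambda^{\pi_\theta}$. The goal is to maximize $\Phi(\theta)=U(\lambda_\theta)$.

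\begin{assumption}[Lipschitz concave utility]\label{ass:U}
The utility is finite and has the form $U(\lambda)=\inf_{r\in\cR}\int r\,d\lambda$, where $\cR$ is a family of measurable functions with $\sup r-\inf r\le L$.
\end{assumption}

This formula defines a concave function on all signed measures of total mass one. It satisfies $|U(\lambda)-U(\lambda')|\le L\|\lambda-\lambda'\|_1$, and it varies by at most $L$ over probability measures. To recover the setting of \cite{ga}, let $z_t$ be $h$ times the reward vector and let $\cR$ consist of the tangent planes of $f$. Since $L$ enters \eqref{eq:main} only through a logarithm, we will also be able to treat singular utilities by truncation.

\paragraph{The two-arm problem.}
A \emph{$\xi$-solver} receives $n$ i.i.d.\ samples from each of two unknown laws $P_0,P_1\in\cC$. It must return $\hat p\in[\frac14,\frac34]$ such that, with probability at least $3/4$,
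\[
U\big((1-\hat p)P_0+\hat pP_1\big)\ \ge\ \max_{1/4\le p\le3/4}U\big((1-p)P_0+pP_1\big)-\xi .
\]
Let $n_U(\xi)$ be the least $n$ for which a $\xi$-solver exists, or $\infty$ if there is none. Keeping $p$ away from $0$ and $1$ makes this a policy optimization problem with bounded scores.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\B(x,r)$ is a closed ball.

\section{Algorithm}\label{sec:alg}

Let $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$, and suppose that $\|\psi_\theta\|\le G_1$. The algorithm uses a $\xi$-solver with sample size $n$, an integer $H\ge h$, and the radius $R=1/(2G_1H)$. The remaining parameters are set in \eqref{eq:par}.

\subsection{Tangent Laws}

Draw $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$, and run $\pi_\theta$ through step $T$. Then $z_T\sim\lambda_\theta$. Write $\E_\theta$ for the corresponding expectation, and put
\[
\Psi_\theta=\sum_{t=0}^T\psi_\theta(s_t,a_t),\qquad \Psi^H_\theta=\Psi_\theta\,\mathbf 1\{T<H\}.
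\]
For $x\in\R^d$, define
\begin{equation}\label{eq:tangent}
\lambda_{\theta,x}(E)=\E_\theta\big[(1+x^\top\Psi^H_\theta)\,\mathbf 1\{z_T\in E\}\big],
\qquad g_\theta(x)=U(\lambda_{\theta,x}).
\end{equation}
Scores have mean zero, so $\lambda_{\theta,x}$ has total mass one. It is affine in $x$. Hence $g_\theta$ is concave on $\R^d$, and $g_\theta(0)=\Phi(\theta)$.

If $\|x\|\le2R$, the weight in \eqref{eq:tangent} lies in $[0,2]$ and is determined before $z_T$ is drawn. In that case $\lambda_{\theta,x}$ is a mixture of conditional outcome laws, so $\lambda_{\theta,x}\in\cC$.

\subsection{Line Search from a Single Batch}\label{sec:ls}

At an anchor $\bar\theta$, collect independent paths as above, but with $\bar\gamma=(1+\gamma)/2$ in place of $\gamma$. A batch has $m$ blocks, and each block has two halves of $140n$ paths. Store an independent uniform random number with each path and an independent solver seed with each block.

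To sample from $\lambda_{\theta,x}$, use the stored number to accept the final outcome of a path with probability $w/7$, where
\begin{equation}\label{eq:w}
w=2\Big(\frac{\gamma}{\bar\gamma}\Big)^{T}\,(1+x^\top\Psi^H_\theta)\prod_{t=0}^T\frac{\pi_\theta(a_t|s_t)}{\pi_{\bar\theta}(a_t|s_t)} .
\end{equation}
For $\theta\in\Theta\cap\B(\bar\theta,R)$ and $x,y\in\B(0,R)$, define $\LS_\theta(x,y)$ as follows.
\begin{enumerate}
\item Round each coordinate of $\theta-\bar\theta$, $x$ and $y$ toward zero to a multiple of $\iota/\sqrt d$. Project the rounded parameter onto $\Theta$. Call the results $\tilde\theta,\tilde x,\tilde y$.
\item In each block, use one half to sample from $P_0=\lambda_{\tilde\theta,(3\tilde x-\tilde y)/2}$ and the other to sample from $P_1=\lambda_{\tilde\theta,(3\tilde y-\tilde x)/2}$. Run the solver on the first $n$ accepted outcomes of each half. If there are too few, the block answers $1/2$.
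\item Let $\hat p$ be the median answer. Round $2\hat p-\frac12$ down to a multiple $t$ of $\iota/(2R)$, and return $x+t(y-x)$.
\end{enumerate}
Once the batch is stored, $\LS_\theta$ is a deterministic map.

\subsection{Direction Finding and Policy Update}

Each update approximately maximizes $g_\theta$ over $\cK_\theta=(\Theta-\theta)\cap\B(0,R)$, using only $\LS_\theta$. The \emph{Helly variant} uses the point given by Lemma~\ref{lem:helly}, and is not claimed to be computationally efficient. The \emph{ellipsoid variant} uses the procedure of Lemma~\ref{lem:ell}. If a variant produces no point, it uses $x=0$.

\begin{algorithm}[ht]
\caption{Policy Optimization from a Two-Arm Solver}\label{alg}
\begin{algorithmic}[1]
\State $\theta\gets\theta_0$
\For{$k=1,\dots,K$}
\State Set $\bar\theta\gets\theta$ and collect a new batch with $\pi_{\bar\theta}$
\For{$j=1,\dots,N$}
\State Use $\LS_\theta$ to find an approximate maximizer $x\in\cK_\theta$ of $g_\theta$
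\State $\theta\gets\theta+x/N$
\EndFor
\EndFor
\State \Return $\theta$
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[Scores]\label{ass:score}
The set $\Theta$ is closed and convex and contains $\B(\theta_0,r_0)$ for some $r_0>0$. For all $(s,a)$ and $\theta,\theta'\in\Theta$,
\[
\|\psi_\theta(s,a)\|\le G_1,\qquad \|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le G_2\|\theta-\theta'\|.
\]
\end{assumption}

Fix a target $U^*\le\sup_{\cC}U$, such as the optimal utility, and an approximation error $\eapp\ge0$. The algorithm knows neither. Define $J_r(\theta)=\int r\,d\lambda_\theta$ and
\[
\Gamma(\theta)=U^*-\eapp-\Phi(\theta),\qquad
\cW=\big\{\theta\in\Theta:\ \Gamma(\theta)\le\max\{\Gamma(\theta_0),0\}+\epsilon\big\}.
\]

\begin{assumption}[Expressivity]\label{ass:exp}
There is $\kappa\ge1$ such that, for every $\theta\in\cW$, some $v\in\R^d$ satisfies $G_1\|v\|\le\kappa$, $\theta+v/\kappa\in\Theta$, and
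\[
J_r(\theta)+v^\top\nabla J_r(\theta)\ \ge\ U^*-\eapp\qquad\text{for all }r\in\cR .
\]
\end{assumption}

\paragraph{Discussion of assumptions.}
Assumption~\ref{ass:score} is the score condition of \cite{ga}. Assumption~\ref{ass:exp} holds in the following two standard situations.

\emph{Fisher non-degeneracy and transferred error} \cite{aklm,liu}. Let $\Theta=\R^d$ and $U^*=U(\lambda^{\pi^*})$. Let $\nu^*$ be the state-action occupancy measure of $\pi^*$, and let $A_r^\theta$ be the advantage function for the reward $(1-\gamma)r(z_t)$. Suppose that for all $\theta\in\cW$ and $r\in\cR$, the Fisher matrix satisfies $F(\theta)\succeq\mu_FI$ and
\[
\tfrac12\,\E_{\nu^*}\big(A_r^\theta-(1-\gamma)\psi_\theta^\top F(\theta)^{-1}\nabla J_r(\theta)\big)^2\le\varepsilon_{\mathrm{bias}} .
\]
Take $v=F(\theta)^{-1}\E_{\nu^*}\psi_\theta$, which does not depend on $r$. The performance difference identity \cite{kakade} and the Cauchy--Schwarz inequality give
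\[
U^*-J_r(\theta)\le\int r\,d\lambda^{\pi^*}-J_r(\theta)=h\,\E_{\nu^*}A^\theta_r\le v^\top\nabla J_r(\theta)+h\sqrt{2\varepsilon_{\mathrm{bias}}} .
\]
Thus we may take $\kappa=G_1^2/\mu_F$ and $\eapp=h\sqrt{2\varepsilon_{\mathrm{bias}}}$.

\emph{State aggregation.} Suppose there are finitely many actions, and each state has one of finitely many known labels. Suppose also that the law of $(z_t,s_{t+1})$ depends on $s_t$ only through its label, and that each label has positive initial probability. Let $\Theta$ directly parameterize the label-dependent policies whose action probabilities are at least some fixed positive number, and let $\theta^*$ maximize $\Phi$. At each label, let $v$ be $\theta^*-\theta$ multiplied by the ratio of the label's discounted frequencies under $\theta^*$ and $\theta$. The same identity gives $v^\top\nabla J_r(\theta)=J_r(\theta^*)-J_r(\theta)$. The assumption therefore holds for \emph{every} utility, with $U^*=\Phi(\theta^*)$, $\eapp=0$, and $\kappa$ independent of the number of states.

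The first situation differs from \cite{ga} in two ways. We bound the transferred error for every $r\in\cR$, whereas \cite{ga} does so only for the tangent plane at the current policy. That version gives
\begin{equation}\label{eq:gd}
\Gamma(\theta)\le(\kappa/G_1)\,\|\nabla\Phi(\theta)\| ,
\end{equation}
and is treated in Proposition~\ref{prop:gd}. On the other hand, we impose the condition only on $\cW$. This restriction matters. A differentiable function that is bounded below on $\R^d$ has a minimizing sequence with vanishing gradients. So if \eqref{eq:gd} held on all of $\R^d$, every policy would already satisfy $\Gamma\le0$.

\subsection{Main Theorems}

Let $0<\epsilon\le L$, $0<\delta<1/2$ and $B_0=2G_1^2h^2+G_2h$. Let $H$ be the least integer $H\ge h$ with $16L\kappa\gamma^H(H+h)\le\epsilon$, so that $H=\cO(h\log(2\kappa hL/\epsilon))$. Given a loss factor $\Lambda\ge1$, set
\begin{equation}\label{eq:par}
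\begin{gathered}
\beta=\frac1{2\kappa H},\qquad
K=\Big\lceil\frac1\beta\log\frac{2L}\epsilon\Big\rceil,\qquad
N=\Big\lceil\frac{4LB_0R^2}{\beta\epsilon}\Big\rceil,\qquad
\xi=\frac{\beta\epsilon}{12\Lambda},\\
\iota=\min\Big\{R,\frac{\xi}{2L(2G_1h+RB_0)}\Big\},\qquad
m\ge25\Big(3d\log\frac{3R\sqrt d}{\iota}+\log\frac{2K}\delta\Big),
\end{gathered}
\end{equation}
where $m$ is the least odd integer satisfying the inequality.

\begin{theorem}[Reduction to Two Arms]\label{thm:red}
Let Assumptions~\ref{ass:U}--\ref{ass:exp} hold. Run Algorithm~\ref{alg} with any $\xi$-solver of sample size $n$. With probability at least $1-\delta$, its output satisfies
\[
U^*-\Phi(\hat\theta)\le\eapp+\epsilon .
\]
It collects data from $K$ policies, and its expected number of transitions is at most
\[
560\,hKmn=\tO\Big(\frac{d\kappa}{(1-\gamma)^2}\Big)\cdot n .
\]
For the Helly variant, this holds with $\Lambda=\lceil\log_2(d+1)\rceil$. For the ellipsoid variant, it holds with $\Lambda=\tO(d^{10})$. The ellipsoid variant uses an expected number of solver calls, policy and score evaluations, projections and arithmetic operations that is polynomial in $n,d,h,\kappa,G_2/G_1^2,L/\epsilon,\log(1/\delta)$ and $\log(2+1/(G_1r_0))$.
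\end{theorem}

Now fix \emph{structural constants} $d\ge1$, $\gamma\in(0,1)$, $G_1\ge4$, $G_2\ge16$, $\kappa\ge2$ and $r_0\le1/4$. Consider all MDPs and policy classes of dimension at most $d$ that satisfy Assumptions~\ref{ass:score} and~\ref{ass:exp} with $U^*=\sup_\Theta\Phi$ and $\eapp=0$. The learner knows $U$, $\cC$, the policy class, $\theta_0$ and these constants. Let $\cN_U(\epsilon)$ be the least transition budget with which some learner returns an $\epsilon$-optimal $\hat\theta\in\Theta$ with probability at least $3/4$ on every such instance.

\begin{theorem}[Minimax Characterization]\label{thm:char}
There is a constant $C$, depending only on the structural constants, such that \eqref{eq:main} holds for every class $\cC$, every $U$ satisfying Assumption~\ref{ass:U}, and every $0<\epsilon\le L$. The lower bound does not require $L<\infty$.
\end{theorem}

In the next theorem, $\mu=\int z\,d\lambda$ is the normalized return vector, and $\cR$ is the family of tangent planes of $U$. Hidden constants may depend on the structural constants and on $q,\alpha,D$. A tilde hides powers of $\log(1/\epsilon)$ and, in part (a), of $\log M$.

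\begin{theorem}[Rates]\label{thm:rates}
The following hold for all $\epsilon$ below a constant that does not depend on $M$ or $S$.
\begin{enumerate}
\item[(a)] \textbf{Smooth scalarizations.} Let $\cC$ be the laws on $[-1,1]^M$ with $\E zz^\top\preceq2I$, and let $q\ge2$ be an integer. Let $U=f(\mu)$, where $f$ is concave on $\B(0,2)$ and $\|\nabla^kf\|\le1$ for $1\le k\le q$. Then
\[
\sup_f\cN_U(\epsilon)=\tT\big(\epsilon^{-2}+M\epsilon^{-2/q}\big).
\]
\item[(b)] \textbf{$\alpha$-fairness.} Let $\cC$ be all laws on $[0,1]^M$, let $0<\alpha<1$, and let $U=\frac1M\sum_i\mu_i^{1-\alpha}$. Then, uniformly in $M$,
\[
\cN_U(\epsilon)=\tT\big(\epsilon^{-\max\{2,\,1/(1-\alpha)\}}\big).
\]
\item[(c)] \textbf{Continuous states.} Let $q>0$, and let $\cC$ be the densities $\lambda\le2$ on the torus $[0,1)^D$ whose Fourier coefficients satisfy $\sum_k(1+\|k\|^2)^q|\hat\lambda_k|^2\le2$. For $U=-\int\lambda^2$,
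\[
\cN_U(\epsilon)=\tT\big(\epsilon^{-\max\{2,\,1+D/(4q)\}}\big).
\]
\item[(d)] \textbf{Shannon entropy.} Let $\cC$ be all laws on $S\ge2$ points, and let $U$ be the entropy. Then
\[
\cN_U(\epsilon)=\cO\Big(\frac{S}{\epsilon\log S}+\frac{\log^2S}{\epsilon^2}\Big)\cdot\mathrm{polylog}\Big(\frac{\log S}{\epsilon}\Big).
\]
\end{enumerate}
The ellipsoid variant attains all four upper bounds.
\end{theorem}

\begin{table}[t]
\centering
\caption{When the rate of scalar RL is attainable, up to logarithmic factors.}\label{tab}
\begin{tabular}{lll}
\toprule
Utility & Minimax sample complexity & Equals $\epsilon^{-2}$ exactly when\\
\midrule
$q$-smooth, $M$ objectives & $\epsilon^{-2}+M\epsilon^{-2/q}$ & $M\lesssim\epsilon^{-2+2/q}$\\
$\alpha$-fair, $0<\alpha<1$ & $\epsilon^{-2}+\epsilon^{-1/(1-\alpha)}$ & $\alpha\le1/2$\\
Quadratic entropy, dimension $D$ & $\epsilon^{-2}+\epsilon^{-1-D/(4q)}$ & $q\ge D/4$\\
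\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the resulting thresholds. The two smoothness levels studied in \cite{ga} correspond to $q=2$ and $q=3$ in part (a). They have the same rate for fixed $M$, but in the normalization of (a) each objective costs $\epsilon^{-1}$ samples at the first level and $\epsilon^{-2/3}$ at the second. Part (c) with $D=12$ and $q=1$ gives a fixed quadratic utility whose minimax rate is $\tT(\epsilon^{-4})$.

\section{Convergence Analysis}

\subsection{Proof Overview}

Lemma~\ref{lem:prog} shows that approximately maximizing $g_\theta$ contracts the optimality gap. Lemma~\ref{lem:sim} shows that one batch answers all the line searches of a phase. Lemmas~\ref{lem:helly} and~\ref{lem:ell} turn line searches into approximate maximizers. Appendix~\ref{app:main} combines them to prove Theorems~\ref{thm:red} and~\ref{thm:char}. Theorem~\ref{thm:rates} then reduces to calculations with i.i.d.\ samples.

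\subsection{Convergence Framework}

\begin{lemma}[One-Step Progress]\label{lem:prog}
Let Assumptions~\ref{ass:U}--\ref{ass:exp} hold and let $\theta\in\cW$. If $x\in\cK_\theta$ satisfies $g_\theta(x)\ge\max_{\cK_\theta}g_\theta-\beta\epsilon/4$, then
\[
\Gamma(\theta+x/N)-\frac\epsilon2\ \le\ \Big(1-\frac\beta N\Big)\Big(\Gamma(\theta)-\frac\epsilon2\Big).
\]
\end{lemma}

The accuracy required of $x$ does not involve the step size $1/N$. This is why the solver needs accuracy close to $\epsilon$ rather than $\epsilon^2$.

\subsection{Uniform Accuracy of the Line Search}

Call a map $\LS$ a \emph{$\zeta$-line search} for $g$ on $\cK$ if, for all $x,y\in\cK$,
\[
\LS(x,y)\in[x,y]\qquad\text{and}\qquad g(\LS(x,y))\ge\max_{[x,y]}g-\zeta .
\]

\begin{lemma}[Simulation]\label{lem:sim}
Let Assumptions~\ref{ass:U} and~\ref{ass:score} hold, and fix $\bar\theta\in\Theta$. With probability at least $1-\delta/(2K)$, the map $\LS_\theta$ is a $3\xi$-line search for $g_\theta$ on $\B(0,R)$, simultaneously for all $\theta\in\Theta\cap\B(\bar\theta,R)$.
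\end{lemma}

\subsection{From Line Searches to a Maximizer}

Repeated line searches from a current point can stall on a ridge of a nonsmooth function, and their errors can accumulate. Nevertheless, the full collection of answers determines a good point.

\begin{lemma}[Helly Variant]\label{lem:helly}
Let $\cK\subset\R^d$ be compact and convex, let $\LS:\cK^2\to\cK$, and put $\Lambda=\lceil\log_2(d+1)\rceil$. There is a point of $\cK$ that is $\Lambda\zeta$-optimal for every continuous concave $g$ for which $\LS$ is a $\zeta$-line search.
\end{lemma}

\begin{proof}
For each such $g$, the set $A_g=\{x\in\cK:g(x)\ge\max_{\cK}g-\Lambda\zeta\}$ is compact and convex. Take any $d+1$ of these functions. Place their maximizers at the leaves of a binary tree of depth $\Lambda$, with repetitions if needed. Label each internal node by applying $\LS$ to its children.

Each of the functions decreases by at most $\zeta$ from a child to its parent. Hence the root belongs to all $d+1$ sets. By Helly's theorem, all the sets $A_g$ have a common point.
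\end{proof}

The intersection in this proof depends only on $(\cK,\LS,\zeta)$. The learner can therefore select a point of it without knowing $g$.

\begin{lemma}[Ellipsoid Variant]\label{lem:ell}
Let $\cK\subseteq\B(0,R)$ be a compact convex set that has a separation oracle and contains a ball of radius $r_{\cK}$. Let $g:\R^d\to\R$ be concave and vary by at most $L$ on $\cK$. For $0<\epsilon_0\le L$ and $0<\delta_0<1/2$, put
\[
I=\Big\lceil11d^2\log\frac{4RL}{r_{\cK}\epsilon_0}\Big\rceil,\qquad \Lambda=C_0\big(d^6I^2+\log(1/\delta_0)\big),
\]
where $C_0$ is a sufficiently large absolute constant. Given a measurable $\zeta$-line search with $\zeta=\epsilon_0/\Lambda$, one can find an $\epsilon_0$-optimal point of $\cK$ with probability at least $1-\delta_0$, using $\mathrm{poly}(d,I)\log(1/\delta_0)$ oracle calls and arithmetic operations.
\end{lemma}

\subsection{Two-Arm Solvers and Estimation of the Utility}

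A \emph{$\xi$-estimator} uses $n$ i.i.d.\ samples from any $\lambda\in\cC$ to estimate $U(\lambda)$ within $\xi$, with probability at least $3/4$.

\begin{lemma}\label{lem:est}
Under Assumption~\ref{ass:U}, a $\xi$-estimator with sample size $n$ gives a $3\xi$-solver with sample size $\cO(n\log(2+L/\xi))$.
\end{lemma}

\begin{proof}
The utility of $(1-p)P_0+pP_1$ is $L$-Lipschitz in $p$. Take a grid of spacing at most $\xi/L$. For each grid value, coin flips turn $n$ samples from each arm into $n$ i.i.d.\ samples from the mixture. The same arm samples can serve every grid value. Take medians over $\cO(\log(2+L/\xi))$ independent repetitions. By a union bound, all medians are $\xi$-accurate with probability at least $3/4$. Return the grid value with the largest median.
\end{proof}

Thus any bias correction for the scalar $U(\lambda)$ yields a policy optimization algorithm. The converse fails, so the complexity of estimation cannot replace $n_U$ in Theorem~\ref{thm:char}.

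\begin{proposition}\label{prop:sep}
Let $\cC$ be as in Theorem~\ref{thm:rates}(a). There is an absolute constant $c>0$ with the following property. For all large $M$ and small $\xi$, some smooth concave $f$ has $n_U(3\xi)=\tO(\xi^{-2}+\sqrt M/\xi)$, although every $c\sqrt\xi$-estimator needs $\Omega(M)$ samples.
\end{proposition}

When an estimator is available, the weaker condition \eqref{eq:gd} also suffices, at the price of exhaustive search.

\begin{proposition}\label{prop:gd}
Let Assumptions~\ref{ass:U} and~\ref{ass:score} hold with $\Theta=\R^d$. Suppose $\Phi$ is differentiable and \eqref{eq:gd} holds on $\cW$ for some $\kappa\ge1$. Given a $(\beta\epsilon/16)$-estimator with sample size $n$, one can find $\hat\theta$ with $\Gamma(\hat\theta)\le\epsilon$, with probability at least $1-\delta$, using $\tO(d\kappa h^2)\,n$ transitions in expectation.
\end{proposition}

\section{Conclusion}

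For smooth and expressive policy classes, the statistical difficulty of a concave utility is already present in the choice between two arms. The Markov dynamics and the nonconcave parameterization add only structural and logarithmic factors to the sample size and accuracy. In particular, a bias barrier can be removed in RL exactly when it can be removed for two arms, and Theorem~\ref{thm:rates} gives natural cases in which it cannot.

We do not claim optimal dependence on $d$, $\kappa$ or $1/(1-\gamma)$, and the ellipsoid variant has a large exponent in $d$. As in \cite{ga}, the expressivity assumption takes the place of strategic exploration.

\appendix

\section{Proof of Lemma~\ref{lem:prog}}

\paragraph{Perturbation bounds.}
Let $p_\theta$ be the density of the stopped path with respect to a measure that does not depend on $\theta$. Then $\nabla p_\theta=p_\theta\Psi_\theta$. Moreover, $\|\Psi_\theta\|\le G_1(T+1)$, and $\Psi_\theta$ is $G_2(T+1)$-Lipschitz in $\theta$. We have $\E(T+1)=h$ and $\E(T+1)^2\le2h^2$. Integrating along the segment $[\theta,\theta']$ therefore gives
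\begin{equation}\label{eq:dens}
\int|p_\theta-p_{\theta'}|\le G_1h\|\theta-\theta'\|,\qquad
\int\|p_\theta\Psi_\theta-p_{\theta'}\Psi_{\theta'}\|\le B_0\|\theta-\theta'\| .
\end{equation}
Define $\lambda^\infty_{\theta,x}$ by \eqref{eq:tangent} with $\Psi_\theta$ in place of $\Psi^H_\theta$. Then $\int r\,d\lambda^\infty_{\theta,x}=J_r(\theta)+x^\top\nabla J_r(\theta)$. By \eqref{eq:dens}, whenever $\theta+x\in\Theta$,
\begin{equation}\label{eq:second}
\|\lambda_{\theta+x}-\lambda^\infty_{\theta,x}\|_1\le\tfrac12B_0\|x\|^2 .
\end{equation}
Since $\E[(T+1)\mathbf 1\{T\ge H\}]=\gamma^H(H+h)$, the choice of $H$ gives, for every $x$,
\begin{equation}\label{eq:trunc}
L\,\|\lambda_{\theta,x}-\lambda^\infty_{\theta,x}\|_1\le\frac{G_1\|x\|}{\kappa}\cdot\frac\epsilon{16} .
\end{equation}

\paragraph{Progress of the tangent law.}
Take $v$ from Assumption~\ref{ass:exp}. That assumption says that $U(\lambda^\infty_{\theta,v})\ge U^*-\eapp$. By \eqref{eq:trunc},
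\[
g_\theta(v)\ge\Phi(\theta)+\Gamma(\theta)-\epsilon/16 .
\]
We have $\|\beta v\|\le R$ and $\beta\le1/\kappa$, so $\beta v\in\cK_\theta$. Concavity between $0$ and $v$, together with the accuracy of $x$, gives $g_\theta(x)\ge\Phi(\theta)+\beta(\Gamma(\theta)-5\epsilon/16)$. Concavity between $0$ and $x$ then gives
\[
g_\theta(x/N)\ge\Phi(\theta)+\frac\beta N\Big(\Gamma(\theta)-\frac{5\epsilon}{16}\Big).
\]

\paragraph{Progress of the policy.}
By \eqref{eq:second}, \eqref{eq:trunc}, the identity $G_1R/\kappa=\beta$ and the choice of $N$,
\[
|\Phi(\theta+x/N)-g_\theta(x/N)|\le\frac{LB_0R^2}{2N^2}+\frac{\beta\epsilon}{16N}\le\frac\beta N\cdot\frac{3\epsilon}{16}.
\]
Hence $\Phi(\theta+x/N)\ge\Phi(\theta)+(\beta/N)(\Gamma(\theta)-\epsilon/2)$, which is the claim. \qed

\section{Proof of Lemma~\ref{lem:sim}}

\paragraph{Exact sampling.}
Let $\theta\in\Theta\cap\B(\bar\theta,R)$ and $\|x\|\le2R$. The product in \eqref{eq:w} is at most $e^{G_1R(T+1)}=e^{(T+1)/(2H)}$. Also,
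\[
\frac\gamma{\bar\gamma}=1-\frac{1-\gamma}{1+\gamma}\le e^{-1/(2h)} .
\]
Since $H\ge h\ge1$, we obtain $0\le w\le4e^{1/2}<7$ for paths of every length.

Because $(1-\gamma)/(1-\bar\gamma)=2$, the weight $w$ is the density of the probability law $(1+x^\top\Psi^H_\theta)p_\theta$ with respect to the sampling law. So each path is accepted with probability $1/7$, and the accepted outcomes are i.i.d.\ with law $\lambda_{\theta,x}$. In an infinite stream of paths, the $n$th acceptance occurs at expected time $7n$. By Markov's inequality, it occurs after time $140n$ with probability at most $1/20$.

\paragraph{Grid queries.}
Rounding toward zero does not increase norms, and projection onto $\Theta$ is nonexpansive. Thus $\|\tilde\theta-\bar\theta\|,\|\tilde x\|,\|\tilde y\|\le R$, and each of the three arguments moves by at most $\iota$. The vectors defining $P_0$ and $P_1$ have norm at most $2R$, so $P_0,P_1\in\cC$. By affinity,
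\[
(1-p)P_0+pP_1=\lambda_{\tilde\theta,\ \tilde x+(2p-1/2)(\tilde y-\tilde x)} .
\]
As $p$ ranges over $[\frac14,\frac34]$, the second index ranges over $[\tilde x,\tilde y]$.

Fix a rounded query. Each block gives a $\xi$-optimal answer except with probability $\frac14+\frac2{20}=0.35$. By concavity, the $\xi$-optimal answers form an interval. By Hoeffding's inequality, the median lies outside this interval with probability at most $e^{-2(0.15)^2m}\le e^{-m/25}$. There are at most $(3R\sqrt d/\iota)^{3d}$ rounded queries. By the choice of $m$, all their medians are $\xi$-optimal with probability at least $1-\delta/(2K)$.

\paragraph{All queries.}
For $\|x\|\le R$, the bounds \eqref{eq:dens} give
\[
|g_\theta(x)-g_{\theta'}(x')|\le L(G_1h+RB_0)\|\theta-\theta'\|+LG_1h\|x-x'\| .
\]
Values at corresponding points of the original and rounded segments therefore differ by at most $\xi/2$. Hence the median is $2\xi$-optimal for the original query. Rounding $t$ moves the returned point by at most $\iota$, which costs at most $\xi/4$ more. \qed

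\section{Proof of Lemma~\ref{lem:ell}}

A run starts from the ellipsoid $\B(0,R)$ and makes $I$ cuts. We describe each cut in affine coordinates in which the current ellipsoid is the unit ball. The line-search property does not depend on the coordinates.

\paragraph{Volume reduction.}
Each iteration selects a unit vector $a$ and retains the points with $a^\top y\ge-b$, where $b=1/(4d)$. With $\omega=1/(2d)$, these points lie in the next ellipsoid,
\[
\big\{y:\ \|y\|^2+\omega(a^\top y+b)(a^\top y-1)\le1\big\}.
\]
Completing the square shows that the logarithm of the volume ratio is at most
\[
\frac d2\log\Big(1+\omega b+\frac{\omega^2}4\Big)-\frac12\log(1+\omega)
\le\frac3{32d}-\frac1{4d}+\frac1{16d^2}\le-\frac1{11d}.
\]
Let $\cK^*$ be the set of $(\epsilon_0/2)$-optimal points of $\cK$. Shrinking $\cK$ toward a maximizer shows that $\cK^*$ contains a ball of radius $r_{\cK}\epsilon_0/(2L)$ in the original coordinates. The final ellipsoid has smaller volume than this ball. Therefore some cut removes a point of $\cK^*$ that lies in the current ellipsoid.

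\paragraph{Choosing a cut.}
Suppose one of the points $\pm e_i/(8d)$ is outside $\cK$. Separation then gives a unit vector $a$ with $a^\top y\ge-1/(8d)$ on $\cK$. We use this cut, which removes no point of $\cK$.

Otherwise $\cK\supseteq\B(0,r)$, where $r=1/(8d^{3/2})$. Put
\[
\varrho=\frac1{300d^{3/2}I},\qquad Q=\lceil\varrho^{-2}\rceil .
\]
Draw $x$ uniformly from $\B(0,r)$ and record it. Draw independent uniform unit vectors $u_1,\dots,u_Q$. For each $i$, call the line search on the endpoints of the chord $(x+\R u_i)\cap\B(0,r)$, ordered along $u_i$. Write the answer as $x+t_iu_i$. Set
\[
\hat e=\frac1{c_dQ}\sum_{i=1}^Q\operatorname{sgn}(t_i)\,u_i,\qquad a=\frac{\hat e}{\|\hat e\|},
\]
where $c_d=\E|e_1^\top u_1|\ge1/\sqrt{3d}$. If $\hat e=0$, take any unit vector $a$.

\paragraph{Accuracy of the cut.}
Let $w$ be the supergradient of $g$ at $x$ with least norm. Put
\[
t_*=\frac{\varrho r}d,\qquad s_*=\frac{\varrho}{\sqrt d},\qquad W=\frac{\zeta}{t_*s_*}=8\cdot300^2\,d^6I^2\zeta .
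\]
On the event $\|w\|\ge W$, let $e=w/\|w\|$. Since $x$ lies on each chord,
\[
t_i\,w^\top u_i\ge g(x+t_iu_i)-g(x)\ge-\zeta .
\]
If $\|w\|\ge W$, $|t_i|>t_*$ and $|e^\top u_i|>s_*$, the left side exceeds $\zeta$ in absolute value. It must then be positive, so $\operatorname{sgn}(t_i)=\operatorname{sgn}(e^\top u_i)$.

Given $x$, the event $|e^\top u_i|\le s_*$ has probability at most $s_*\sqrt d=\varrho$. Given $u_i$, the returned point depends on the chord but not on the position of $x$ along it. Let $V$ be the volume of a $(d-1)$-dimensional ball of radius $r$. By Fubini's theorem, the points $x$ with $|t_i|\le t_*$ have volume at most $2t_*V$. The ball $\B(0,r)$ contains a double cone of volume $2rV/d$. Hence $\Pr(|t_i|\le t_*)\le dt_*/r=\varrho$.

With the correct signs, $\hat e$ would have conditional mean $e$ and mean squared error at most $1/(c_d^2Q)$. Each incorrect sign moves $\hat e$ by at most $2/(c_dQ)$. Therefore
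\[
\E\big[\|\hat e-e\|\,\mathbf 1\{\|w\|\ge W\}\big]\le\sqrt{3d}\,\big(Q^{-1/2}+4\varrho\big)\le\frac1{32dI}.
\]
Apply Markov's inequality and a union bound over the iterations. With probability at least $1/2$, every iteration with $\|w\|\ge W$ has $\|\hat e-e\|\le1/(16d)$, and hence $\|a-e\|\le1/(8d)$.

\paragraph{Selecting the output.}
On this event, let $y$ be a point of the unit ball removed by such a sampled cut. If $\|w\|<W$, then $g(y)\le g(x)+2W$. Otherwise,
\[
e^\top(y-x)\le-\frac1{4d}+\frac1{8d}+r\le0,
\]
so $g(y)\le g(x)$. Some removed $y$ belongs to $\cK^*$. Hence some recorded point is $(\epsilon_0/2+2W)$-optimal.

Make $\lceil\log_2(1/\delta_0)\rceil$ independent runs. With probability at least $1-\delta_0$, one of them succeeds. Merge all recorded points along a balanced binary tree, as in Lemma~\ref{lem:helly}. This loses at most $\zeta\lceil\log_2(I\lceil\log_2(1/\delta_0)\rceil)\rceil$. For large enough $C_0$, the total error is at most $\epsilon_0$. \qed

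\section{Proof of Theorems~\ref{thm:red} and~\ref{thm:char}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:red}}

By convexity, all iterates lie in $\Theta$. They stay within distance $R$ of the current anchor and within distance $KR$ of $\theta_0$. Each batch is fresh given its anchor. By Lemma~\ref{lem:sim}, all line searches in all phases are $3\xi$-accurate with probability at least $1-\delta/2$.

For the Helly variant, Lemma~\ref{lem:helly} gives directions with error $3\xi\Lambda=\beta\epsilon/4$. The iterates of this variant are functions of finitely many finite-valued tables of answers, so no measurability issue arises.

For the ellipsoid variant, shrink $\B(\theta_0,r_0)$ toward $\theta$. This shows that $\cK_\theta$ contains a ball of radius $r_{\cK}=r_0R/((K+1)R+r_0)$. Projection onto $\Theta$ supplies a separation oracle. Apply Lemma~\ref{lem:ell} with $\epsilon_0=\beta\epsilon/4$ and $\delta_0=\delta/(2KN)$, using fresh randomness in each call. Its loss factor is $\Lambda=\tO(d^{10})$, and $3\xi=\epsilon_0/\Lambda$. All $KN$ calls succeed except with probability $\delta/2$.

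In both cases, Lemma~\ref{lem:prog} and induction give $\Gamma(\theta)\le\max\{\Gamma(\theta_0),\epsilon/2\}$ at every iterate, so the iterates remain in $\cW$. Since $\Gamma(\theta_0)\le L$,
\[
\Gamma(\hat\theta)\le\frac\epsilon2+\Big(1-\frac\beta N\Big)^{KN}L\le\epsilon .
\]
There are $280Kmn$ paths, each of expected length $2h$. The operation count follows from \eqref{eq:par} and Lemma~\ref{lem:ell}. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

For the upper bound, use the Helly variant with an optimal solver and $\delta=1/8$. Stop it if it exceeds eight times its expected budget. It then succeeds with probability at least $3/4$. With the structural constants fixed, $H=\cO(\ell)$, $K=\cO(\ell^2)$, $m=\cO(\ell)$ and $\xi=\Omega(\epsilon/\ell)$.

For the lower bound, fix $P_0,P_1\in\cC$. Consider an MDP with two actions, in which action $i$ produces an independent outcome from $P_i$. The state plays no role, and may be constant or equal to the previous outcome. Take $\pi_\theta(1|s)=\theta$, $\Theta=[\frac14,\frac34]$ and $\theta_0=\frac12$. Assumption~\ref{ass:score} holds with $G_1=4$, $G_2=16$ and $r_0=1/4$.

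The law $\lambda_\theta=(1-\theta)P_0+\theta P_1$ is affine in $\theta$. So Assumption~\ref{ass:exp} holds with $v=\theta^*-\theta$, $\kappa=2$ and $\eapp=0$, where $\theta^*$ is a maximizer. A learner with a budget of $n$ transitions can be simulated from $n$ samples of each arm, and is therefore an $\epsilon$-solver. \qed

\section{Proof of Theorem~\ref{thm:rates}}

By Theorem~\ref{thm:red} and Lemma~\ref{lem:est}, the upper bounds follow from estimators. By Theorem~\ref{thm:char}, the lower bounds follow from lower bounds on $n_U$. Below, $c$ and $C$ are positive constants that may change from line to line. We use two observations.

\paragraph{Truncation.}
Suppose a subfamily of $\cR$ with oscillation at most $L$ defines a utility $U'$ with $U\le U'\le U+\tau$ on $\cC$, where $\tau\le\epsilon/2$. Apply Theorem~\ref{thm:red} to $U'$, with accuracy $\epsilon/2$ and the same $U^*$. The corresponding level set is contained in $\cW$, so Assumption~\ref{ass:exp} is inherited. The output is $\epsilon$-optimal for $U$. An estimator of $U$ estimates $U'$ with additional error at most $\tau$.

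\paragraph{Swapping the arms.}
Suppose the utility of $(1-p)P+pP'$ is increasing in $p$ and gains more than $\xi$ between $p=1/2$ and $p=3/4$. Then the event $\hat p>1/2$ distinguishes the ordered pairs $(P,P')$ and $(P',P)$ with probability at least $3/4$. If both Kullback--Leibler divergences between $P$ and $P'$ are $\cO(\xi^2)$, Pinsker's inequality gives $n_U(\xi)\ge c\xi^{-2}$.

This proves the term $\epsilon^{-2}$ in (a)--(c), with the following choices.
\begin{itemize}
\item In (a), take $f=\mu_1$. Let the first coordinate be a random sign with mean $0$ or $C\xi$, and let the others be zero.
\item In (b), multiply the all-ones vector by a Bernoulli variable with mean $1/2$ or $1/2+C\xi$.
\item In (c), take the densities $1+(c+C\xi)\cos2\pi z_1$ and $1+c\cos2\pi z_1$.
\end{itemize}

\subsection{Smooth Scalarizations}\label{app:smooth}

\paragraph{Upper bound.}
Here we may take $L=2\sqrt M$. We use the split-sample Taylor estimator, as in \cite{kl}. Let $\hat\mu_0,\dots,\hat\mu_{q-1}$ be independent means of $n\ge M$ samples each. Let $y$ be the projection of $\hat\mu_0$ onto $\B(0,\sqrt2)$, a ball that contains $\mu$. Then $\E\|y-\mu\|^2\le M/n$. Put
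\[
\widehat U=\sum_{k=0}^{q-1}\frac1{k!}\nabla^kf(y)[\hat\mu_1-y,\dots,\hat\mu_k-y].
\]
In each term, replace $\hat\mu_1,\hat\mu_2,\dots$ by $\mu$, one at a time. Each replacement changes the term by $b^\top(\hat\mu_j-\mu)$, where $b$ is independent of $\hat\mu_j$. Given $y$, the other arguments are independent and have second moments at most $8+M/n\le9$. Hence $\E\|b\|^2\le9^q$, and the change has second moment at most $2\cdot9^q/n$.

What remains is the Taylor polynomial of $f$ at $y$, evaluated at $\mu$. It differs from $f(\mu)$ by at most $\|y-\mu\|^q$. Thus, with probability at least $3/4$,
\[
|\widehat U-f(\mu)|\le C\big(n^{-1/2}+(M/n)^{q/2}\big).
\]
So $\cO(\xi^{-2}+M\xi^{-2/q})$ samples suffice.

\paragraph{Lower bound.}
We may assume that $M$ is large, since otherwise the term $\xi^{-2}$ dominates. Choose $V\ge e^{cM}$ unit vectors $v_j\in\R^{M-1}$ with pairwise distances at least $1$. Let $\chi$ be a smooth function with $\chi(0)=1$ that vanishes on $[1/5,\infty)$. For signs $b\in\{\pm1\}^V$, define
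\begin{equation}\label{eq:bump}
u_b(t,y)=\sin(t)\sum_{j=1}^Vb_j\,\chi(\|y-v_j\|^2),\qquad(t,y)\in\R\times\R^{M-1}.
\end{equation}
The summands have disjoint supports. Hence the derivatives of $u_b$ of order at most $q$ are bounded by some $A\ge1$ that is independent of $M$ and $b$. For $0<\sigma\le1/2$, let
\[
f_b(\mu)=\frac{\sigma^q}{5A}\Big(u_b(\mu/\sigma)-A\|\mu/\sigma\|^2\Big).
\]
This function is concave. Since $q\ge2$, it satisfies the derivative bounds on $\B(0,2)$.

Draw $j$ uniformly. Let $P_0$ and $P_1$ be the product laws on $\{\pm1\}^M$ with means $\sigma(-1,v_j)$ and $\sigma(1,v_j)$. Their second-moment matrices are at most $(1+2\sigma^2)I$, so both lie in $\cC$. With $t=2p-1$, the utility of their mixture is
\[
\frac{\sigma^q}{5A}\big(b_j\sin t-At^2-A\big).
\]
The expression $b_j\sin t-At^2$ is at least $1/(16A)$ at $t=b_j/(4A)$, and is nonpositive when $b_jt\le0$. Take $\sigma^q=160A^2\xi$. Then a $\xi$-solver for $f_b$ identifies $b_j$ with probability at least $3/4$.

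Let $X$ denote the $2n$ samples. The joint law of $(j,X)$ does not depend on $b$. Each sample has divergence at most $2\sigma^2$ from the uniform law on the cube, so the mutual information between $j$ and $X$ is at most $4n\sigma^2$. Let $w_j(X)$ be the posterior probability of $j$. Fano's inequality gives
\[
\E\max_jw_j(X)\le\frac{4n\sigma^2+\log2}{\log V}.
\]
For known $b$, the best probability of identifying $b_j$ is $\frac12+\frac12\E|\sum_jb_jw_j(X)|$. Its average over uniform $b$ is at most
\[
\tfrac12+\tfrac12\Big(\E\sum_jw_j(X)^2\Big)^{1/2}\le\tfrac12+\tfrac12\big(\E\max_jw_j(X)\big)^{1/2}.
\]
For $n=\lfloor cM/\sigma^2\rfloor$ with $c$ small, this is below $3/4$. Hence some $f_b$ has $n_U(\xi)\ge cM\xi^{-2/q}$.

\subsection{\texorpdfstring{$\alpha$}{Alpha}-Fairness}

\paragraph{Upper bound.}
Put $a=1-\alpha$. The empirical mean of coordinate $i$ has variance at most $\mu_i/n$. If $\mu_i\ge1/n$, the inequality $|t^a-1|\le|t-1|$ for $t\ge0$ gives
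\[
\E|\hat\mu_i^a-\mu_i^a|\le\mu_i^{a-1/2}n^{-1/2}\le n^{-\min\{a,1/2\}} .
\]
If $\mu_i<1/n$, Jensen's inequality bounds the same quantity by $2n^{-a}$. Averaging over $i$ shows that the plug-in estimator needs $\cO(\xi^{-\max\{2,1/a\}})$ samples.

For truncation, keep the tangent planes at points whose coordinates are all at least $\tau^{1/a}$. They approximate $U$ within $\tau$ and have oscillation at most $L=\tau^{-\alpha/a}$. Take $\tau=\epsilon^2$. Then $\xi\ge\epsilon/\mathrm{polylog}(1/\epsilon)$, so $\tau\le\xi/6$ for small $\epsilon$.

\paragraph{Lower bound.}
Let $P$ be the point mass at zero. Let $P'$ give the all-ones vector probability $b=C\xi^{1/a}$, and zero otherwise. The mixture has utility $(pb)^a$, so for large $C$ a solver determines the order of the arms. Under either order, all samples are zero with probability at least $1-nb$. Hence $n\ge1/(2b)$.

\subsection{Continuous States}

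\paragraph{Upper bound.}
The tangent planes are $r=\int\varphi^2-2\varphi$ for $\varphi\in\cC$, so $L=4$. Use the real orthonormal Fourier basis with frequencies $\|k\|_\infty\le F$. Estimate $\int\lambda^2$ by the inner product of two independent vectors of empirical coefficients, each computed from $n$ samples.

The bias is at most $2F^{-2q}$. Since $\lambda\le2$, each vector has covariance at most $(2/n)I$. The variance of the estimator is therefore at most $8/n+4(2F+1)^D/n^2$. Taking $F=\lceil C\xi^{-1/(2q)}\rceil$ gives sample size $\cO(\xi^{-2}+\xi^{-1-D/(4q)})$.

\paragraph{Lower bound.}
We follow \cite{ingster}. Let $\phi$ be smooth and compactly supported in $(0,1)^D$, with $\int\phi=0$ and $\int\phi^2=1$. For an integer $F$ and signs $b_j$, put
\[
\lambda_b(z)=1+\sqrt{6\xi}\sum_{j\in\{0,\dots,F-1\}^D}b_j\,\phi(Fz-j).
\]
The perturbation has Sobolev norm at most $C\sqrt\xi F^q$. This is immediate for integer $q$, and follows by interpolation otherwise. So $\lambda_b\in\cC$ for $F=\lfloor c\xi^{-1/(2q)}\rfloor$ and small $\xi$.

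Let the arms be $\lambda_b$ and the uniform law, in either order. Weight $p$ on $\lambda_b$ gives utility $-1-6\xi p^2$. Any weight $p\ge1/2$ loses at least $9\xi/8$, so a solver determines the order.

Now take $b,b'$ independent and uniform. The $\chi^2$ divergence of $\E_b\lambda_b^{\otimes n}$ from the uniform law satisfies
\[
1+\chi^2=\E\Big(1+6\xi F^{-D}\sum_jb_jb_j'\Big)^n\le\exp\big(18n^2\xi^2F^{-D}\big).
\]
If $n\le cF^{D/2}/\xi$, the data under either order are within total variation distance $1/8$ of entirely uniform data. The two orders are then within distance $1/4$ of each other, and cannot be distinguished with probability $3/4$. Thus $n_U(\xi)\ge c\xi^{-1-D/(4q)}$.

\subsection{Shannon Entropy}

Wu and Yang \cite{wu} (see also \cite{jiao}) give an estimator whose mean squared error, for every law on $S$ points and $n\ge CS/\log S$, is
\[
\cO\Big(\frac{S^2}{n^2\log^2S}+\frac{\log^2S}{n}\Big).
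\]
It is a $\xi$-estimator with $n=\cO(S/(\xi\log S)+\log^2S/\xi^2)$.

The tangent planes are $r=-\log\varphi$ for positive probability vectors $\varphi$. Keep those with $\varphi\ge\tau/(2S)$. The choice $\varphi=(1-\tau/2)\lambda+\tau/(2S)$ shows that they approximate $U$ within $\tau$. Their oscillation is at most $L=\log(2S/\tau)$. Take $\tau=(\epsilon/S)^2$. Then every logarithmic factor in Theorem~\ref{thm:red} and Lemma~\ref{lem:est} is bounded by a power of $\log(\epsilon^{-1}\log S)$, and $\tau\le\xi/6$ for small $\epsilon$. This completes the proof of Theorem~\ref{thm:rates}. \qed

\section{Proof of Propositions~\ref{prop:sep} and~\ref{prop:gd}}

\subsection{Proof of Proposition~\ref{prop:sep}}

Take $u_b$ from \eqref{eq:bump}, with $A$ bounding its first two derivatives, and let
\[
f(\mu)=-\|\mu\|^2+\frac{\sqrt\xi}{2A}\,u_b(2\mu).
\]
For $\xi\le1$, this function is concave and its second term is $\sqrt\xi$-Lipschitz. At $\mu=\frac12(1,v_j)$, its value is $-\frac12+b_j\sqrt\xi\sin(1)/(2A)$. So a $c\sqrt\xi$-estimator identifies $b_j$. The argument of Appendix~\ref{app:smooth} with $\sigma=1/2$ shows that, for some $b$, this requires $\Omega(M)$ samples.

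The inner product of two independent sample means estimates $\|\mu\|^2$ without bias, with variance at most $8/n+4M/n^2$. By Lemma~\ref{lem:est}, the utility $-\|\mu\|^2$ has a $\xi$-solver with $\tO(\xi^{-2}+\sqrt M/\xi)$ samples.

Suppose this solver succeeds. Let $\hat\mu$ be the mean of its output, and let $\mu_0$ be the feasible mean of least norm. Every feasible $\mu$ satisfies $\|\mu\|^2\ge\|\mu_0\|^2+\|\mu-\mu_0\|^2$. Hence $\|\hat\mu-\mu_0\|\le\sqrt\xi$, and
\[
f(\mu)-f(\hat\mu)\le\xi-\|\mu-\mu_0\|^2+\sqrt\xi\big(\|\mu-\mu_0\|+\sqrt\xi\big)\le3\xi .
\]
The same procedure is therefore a $3\xi$-solver for $f$. \qed

\subsection{Proof of Proposition~\ref{prop:gd}}

Use $\xi=\beta\epsilon/16$ in the definitions of $\iota$ and $m$. Repeat the proof of Lemma~\ref{lem:sim} with $x=y=0$ and with the estimator in place of the solver. With probability at least $1-\delta/(2K)$, one batch estimates $\Phi$ within $2\xi$ on all of $\B(\bar\theta,R)$. Move to the grid point $\theta^+$ with the largest estimate.

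Suppose $\bar\theta\in\cW$ and $\Gamma(\bar\theta)>0$. Put $c=G_1\Gamma(\bar\theta)/(2\kappa)$, and let $\theta'$ maximize $\Phi(\theta)-c\|\theta-\bar\theta\|$ over the ball. Then $\Phi(\theta')\ge\Phi(\bar\theta)$, so $\theta'\in\cW$.

If $\theta'$ is on the boundary, then $\Phi(\theta')-\Phi(\bar\theta)\ge cR=\beta\Gamma(\bar\theta)/2$. If it is in the interior, then $\|\nabla\Phi(\theta')\|\le c$, and \eqref{eq:gd} gives $\Gamma(\theta')\le\Gamma(\bar\theta)/2$. When $\Gamma(\bar\theta)\le0$, take $\theta'=\bar\theta$. In every case,
\[
\Gamma(\theta^+)\le\Big(1-\frac\beta2\Big)\max\{\Gamma(\bar\theta),0\}+\frac{\beta\epsilon}4 .
\]
By induction the iterates remain in $\cW$, and after $2K$ phases $\Gamma\le\epsilon$. A union bound over the phases completes the proof. \qed

\end{document}
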